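\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=1.2in, nohead]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cond}{\sc Condition}

\def\bar{\overline}
\def\Ac{{\mathcal A}}
\def\Bb{{\mathbb B}}
\def\Cb{{\mathbb C}}
\def\Db{{\mathbb D}}
\def\Eb{{\mathbb E}}
\def\Pb{{\mathbb P}}
\def\Rb{{\mathbb R}}
\def\1{{\mathbf 1}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\bw{{\mathbf w}}
\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}
\def\X{{\mathbf X}}
\def\Y{{\mathbf Y}}
\def\Z{{\mathbf Z}}
\def\U{{\mathbf U}}
\def\weakly{\rightsquigarrow}
\def\mds{\medskip}

\title{A short proof of the weak convergence of conditional empirical copula processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

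\begin{document}

\maketitle

\begin{abstract}
Derumigny and Fermanian obtained a linear approximation and the weak limit of the empirical copula process given an event of positive probability. We give a short proof of their theorem, under the same assumptions. Up to a rounding term, the approximation error is bounded by increments of processes that converge by Donsker's theorem. No limit theorem for quantile processes or copula processes is used. The usual empirical copula process is covered as a particular case.
\end{abstract}

\mds

{\bf Keywords:} conditional copula, empirical copula process, ranks, asymptotic equicontinuity.

\mds

{\bf MSC 2020:} Primary: 62G30, 60F17; Secondary: 62G05, 62H05.

\section{Introduction}

Conditional copulas, which go back to Patton~\cite{patton}, describe the dependence that remains inside a random vector $\X\in\Rb^p$ once something is known about covariates $\Z\in\Rb^q$. Suppose this information is an event $(\Z\in A)$ of positive probability, and that the margins $F_k(t|A):=\Pb(X_k\leq t\,|\,\Z\in A)$ are continuous. By Sklar's theorem, a unique copula $C(\cdot|A)$ satisfies
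\begin{equation}
\Pb(\X\leq \bx\,|\,\Z\in A)=C\big(F_1(x_1|A),\ldots,F_p(x_p|A)\,\big|\,A\big),\qquad \bx\in\Rb^p,
\label{sklar}
\end{equation}
where vectors are compared coordinate by coordinate.

\mds

Conditioning on $(\Z=\bz)$ usually calls for smoothing (\cite{veraverbeke,portier}). Here, one simply computes the empirical copula of the observations for which $\Z$ falls in $A$. The main theorem of Derumigny and Fermanian~\cite{DF} is a uniform linear approximation of the resulting process, together with its consequence, the weak convergence of this process. The journal version~\cite{DFjournal} also considers general families of events and data-driven events. We do not treat these extensions, and all our comparisons refer to~\cite{DF}.

\mds

The case $A=\Rb^q$ has a long history: see~\cite{stute,FRW,tsukahara}. Under the smoothness condition of~\cite{DF}, which allows the derivatives of the copula to be discontinuous at the boundary of the cube, it is due to Segers~\cite[Proposition 3.1]{segers}. Other proofs were given by B\"ucher and Volgushev~\cite[Theorem 2.4]{BV}, through the functional delta method, and by Segers~\cite[Theorem 2.3]{hybrid}, through the extended continuous mapping theorem. One can derive the conditional theorem from these results, for instance by conditioning on the size of the subsample. This leaves the work inside the quoted result, so it is their proofs that have to be simplified.

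\mds

These three proofs, and that of~\cite{DF}, which adapts the first one, all contain three asymptotic arguments.
\begin{itemize}
\item[(a)] A limit theorem for the marginal quantile processes. It is the Bahadur--Kiefer theorem in~\cite{segers,DF}, and the differentiability of the inversion map in~\cite[Section 2.3]{BV} and~\cite[Lemmas 4.3 and 4.4]{hybrid}.
\item[(b)] A uniform first-order expansion of the copula. The cube is cut into an inner part and a boundary strip, the two parts are bounded separately, and the width of the strip is sent to zero after $n\to\infty$. See the end of the proof of~\cite[Proposition 3.1]{segers}, the map $\Phi_3$ in~\cite{BV}, and~\cite[Lemma 4.5]{hybrid}.
\item[(c)] The asymptotic equicontinuity of an ordinary empirical process.
\end{itemize}

Our purpose is to show that (c) is enough. In (b), the earlier proofs bound the increments of a partial derivative of the copula, and then multiply by a marginal empirical process. We multiply first. The product is a bounded linear image of the empirical process, and its weak limit is continuous on the closed cube. Hence (c) applies to the product, although it may fail for the derivative alone. This replaces (b), while (a) is replaced by counting the observations below an order statistic. Moreover, we center the empirical process with the observed frequency of $A$ rather than with its probability. The random sample size then enters through exact identities, and the expansions of ratios in~\cite{DF} are not needed. Neither is a comparison between the two usual versions of the empirical copula, since one computation handles both.

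\mds

Several ingredients are borrowed. Evaluating the empirical process at order statistics and applying the mean value theorem is the classical starting point (\cite{stute,tsukahara,segers}). The counting identity~(\ref{count}) below is the usual first step towards Bahadur--Kiefer theorems; see~\cite{shorack}, and compare with~\cite[Equation (4.4)]{hybrid}. The continuity of the limiting products was observed by Segers just before Proposition 3.1 in~\cite{segers}, but he does not use it to bound the remainder. Our contribution is the identity~(\ref{identity}), which turns this observation into a proof of the theorem.

\mds

Section~\ref{sec_weak} states the results, numbered as in~\cite{DF}, and deduces all of them from Theorem~\ref{thm_linear}. The latter is proved in Appendix~\ref{sec_proof}. The only limit theorems we quote are Donsker's theorem for empirical distribution functions, the continuous mapping theorem and Slutsky's lemma.

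\section{Weak convergence of empirical copula processes given some events}
\label{sec_weak}

\subsection{One conditioning subset}
\label{sec_single}

Let $(\X_i,\Z_i)$, $i=1,\ldots,n$, be independent copies of $(\X,\Z)$. Fix a Borel set $A\subset\Rb^q$ such that $p_A:=\Pb(\Z\in A)>0$ and the margins $F_k(\cdot|A)$ are continuous. As long as $A$ is fixed, we omit it from most notations; in particular $C:=C(\cdot|A)$. The space $\ell^\infty([0,1]^p)$ carries the sup-norm $\|\cdot\|$. Weak convergence, denoted by $\weakly$, and convergence in (outer) probability are those of~\cite{VVW}.

\mds

Set $I:=\{i\leq n:\Z_i\in A\}$, $n_A:=|I|$, $\hat p_A:=n_A/n$ and $F_{n,k}(t):=n_A^{-1}\sum_{i\in I}\1(X_{i,k}\leq t)$. The two versions of the conditional empirical copula are
\begin{align*}
\hat C_n(\bu)&:=\frac{1}{n_A}\sum_{i\in I}\1\big(F_{n,k}(X_{i,k})\leq u_k \text{ for all } k\big),\\
\bar C_n(\bu)&:=\frac{1}{n_A}\sum_{i\in I}\1\big(X_{i,k}\leq F_{n,k}^{-1}(u_k) \text{ for all } k\big),
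\end{align*}
for $\bu\in[0,1]^p$, with $F^{-1}(u):=\inf\{t\in\Rb:F(t)\geq u\}$. Both are set to zero if $n_A=0$. The processes under study are $\hat\Cb_n:=\sqrt n(\hat C_n-C)$ and $\bar\Cb_n:=\sqrt n(\bar C_n-C)$.

\mds

Let $\U_i^A$ be the vector with coordinates $U_{i,k}:=F_k(X_{i,k}|A)$. Given $(\Z_i\in A)$, its distribution function is $C$. Put
$$ D(\bu):=p_A\,C(\bu),\qquad D_n(\bu):=\frac1n\sum_{i\in I}\1(\U_i^A\leq\bu),\qquad \bar D_n(\bu):=\hat p_A\,\bar C_n(\bu),$$
and $\Db_n:=\sqrt n(D_n-D)$, $\bar\Db_n:=\sqrt n(\bar D_n-D)$. With $\1:=(1,\ldots,1)$, we have $\Db_n(\1)=\sqrt n(\hat p_A-p_A)$.

\mds

We use Donsker's theorem in the following form (\cite{VVW}, Examples 2.1.3 and 1.5.10). If $H_n$ is the empirical distribution function of $n$ i.i.d.\ vectors in $\Rb^d$ with any distribution function $H$, then $\sqrt n(H_n-H)$ converges weakly in $\ell^\infty(\Rb^d)$ to a tight centered Gaussian process with covariance $H(\by\wedge\by')-H(\by)H(\by')$. Almost all paths of the limit are continuous for its standard deviation semimetric.

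\mds

Apply it to the vectors $\Y_i^A$, equal to $\U_i^A$ if $\Z_i\in A$ and to $(2,\ldots,2)$ otherwise. On $[0,1]^p$, we have $H_n=D_n$ and $H=D$. Thus,
\begin{equation}
\Db_n\weakly\Bb \ \text{ in } \ell^\infty([0,1]^p),\qquad \Eb\big[\Bb(\bu)\Bb(\bv)\big]=D(\bu\wedge\bv)-D(\bu)D(\bv),
\label{donsker}
\end{equation}
for a centered Gaussian process $\Bb$. Its paths are continuous, because the variance of $\Bb(\bu)-\Bb(\bv)$ is at most $\sum_k|u_k-v_k|$. Note that~(\ref{donsker}) implies $\hat p_A=p_A+o_P(1)$.

\begin{cond}
\label{cond_smooth}
For $k=1,\ldots,p$, the copula $C$ (equivalently, $D$) has a continuous partial derivative $\partial_kC$ on $V_k:=\{\bu\in[0,1]^p:0<u_k<1\}$.
\end{cond}

This is the condition of~\cite{segers,DF}. We set $\partial_kC:=0$ outside $V_k$; the choice is immaterial, as these values are multiplied by zero a.s.\ in all the statements below. A copula is nondecreasing and $1$-Lipschitz in each argument, so $0\leq\partial_kC\leq1$.

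\mds

For $f\in\ell^\infty([0,1]^p)$, write $f_k(t):=f(t,\1_{-k})$ for the value of $f$ at the point whose $k$-th coordinate is $t$ and whose other coordinates are one. Define bounded linear operators on $\ell^\infty([0,1]^p)$ by
$$ T_kf(\bu):=\partial_kC(\bu)\,f_k(u_k),\qquad Lf:=f-\sum_{k=1}^pT_kf.$$
We will apply them to the recentered process
\begin{equation}
\beta_n:=\sqrt n\,(D_n-\hat p_A\,C)=\Db_n-\Db_n(\1)\,C\ \weakly\ \beta:=\Bb-\Bb(\1)\,C.
\label{def_beta}
\end{equation}
The approximation of $\bar\Db_n$ proposed in~\cite{DF} is
$$\widetilde\Db_n(\bu):=\Db_n(\bu)-\frac{1}{p_A}\sum_{k=1}^p\partial_kD(\bu)\big\{\Db_n(u_k,\1_{-k})-u_k\Db_n(\1)\big\}.$$
The term between braces is $\beta_{n,k}(u_k)$. Therefore, directly from the definitions,
\begin{equation}
\widetilde\Db_n=L\beta_n+\Db_n(\1)\,C\qquad\text{and}\qquad \bar\Db_n=\hat p_A\,\bar\Cb_n+\Db_n(\1)\,C.
\label{exact}
\end{equation}

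\begin{thm}
\label{thm_linear}
Under Condition~\ref{cond_smooth}, for $\Cb_n=\hat\Cb_n$ as well as for $\Cb_n=\bar\Cb_n$,
$$\|\hat p_A\,\Cb_n-L\beta_n\|=o_P(1).$$
In particular, by~(\ref{exact}), $\|\bar\Db_n-\widetilde\Db_n\|=o_P(1)$.
\end{thm}

The proof is in Appendix~\ref{sec_proof}. As $\widetilde\Db_n$ is a bounded linear image of $\Db_n$, the next result follows from~(\ref{donsker}), the continuous mapping theorem and Slutsky's lemma.

\begin{cor}
\label{cor_D}
Under Condition~\ref{cond_smooth}, $\bar\Db_n\weakly\Db_\infty$ in $\ell^\infty([0,1]^p)$, where $\Db_\infty$ is the centered Gaussian process
$$\Db_\infty(\bu):=\Bb(\bu)-\frac{1}{p_A}\sum_{k=1}^p\partial_kD(\bu)\big\{\Bb(u_k,\1_{-k})-u_k\Bb(\1)\big\}.$$
\end{cor}

Since $\hat p_A=p_A+o_P(1)$ and $\|L\beta_n\|=O_P(1)$, Theorem~\ref{thm_linear} also gives
\begin{equation}
\|\Cb_n-p_A^{-1}L\beta_n\|=o_P(1),\qquad \Cb_n\in\{\hat\Cb_n,\bar\Cb_n\}.
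\label{expansion}
\end{equation}
Together with~(\ref{def_beta}), this proves the weak convergence of both copula processes.

\begin{thm}
\label{thm_weak}
Under Condition~\ref{cond_smooth}, $\hat\Cb_n\weakly\Cb_\infty$ and $\bar\Cb_n\weakly\Cb_\infty$ in $\ell^\infty([0,1]^p)$, where $\Cb_\infty:=p_A^{-1}L\beta$ is a centered Gaussian process. Explicitly,
$$\Cb_\infty(\bu)=\frac{\Bb(\bu)}{p_A}-\frac{D(\bu)}{p_A^2}\,\Bb(\1)-\sum_{k=1}^p\frac{\partial_kD(\bu)}{p_A^2}\big\{\Bb(u_k,\1_{-k})-u_k\Bb(\1)\big\}.$$
\end{thm}

\begin{rem}
By~(\ref{donsker}), the covariance of $\beta$ is $p_A\{C(\bu\wedge\bv)-C(\bu)C(\bv)\}$. Hence $\sqrt{p_A}\,\Cb_\infty$ is distributed as the limit of the usual empirical copula process of a sample drawn from $C$. For $A=\Rb^q$, Theorems~\ref{thm_linear} and~\ref{thm_weak} are Proposition 3.1 in~\cite{segers}.
\end{rem}

\subsection{Several conditioning subsets}

Let $\Ac=\{A_1,\ldots,A_m\}$ be a family of Borel sets, which may overlap. We now display the conditioning set in the notations. For $\vec\bu=(\bu_1,\ldots,\bu_m)\in[0,1]^{mp}$, put
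$$\vec\Cb_n(\vec\bu|\Ac):=\big(\bar\Cb_n(\bu_1|A_1),\ldots,\bar\Cb_n(\bu_m|A_m)\big).$$

\begin{thm}
\label{thm_multi}
Suppose that every $A_j$ satisfies the assumptions of Section~\ref{sec_single}, including Condition~\ref{cond_smooth}. Then $\vec\Cb_n(\cdot|\Ac)$ converges weakly in $\ell^\infty([0,1]^{mp},\Rb^m)$ to
$$\vec\bu\mapsto\big(\Cb_\infty(\bu_1|A_1),\ldots,\Cb_\infty(\bu_m|A_m)\big).$$
Here, $\Cb_\infty(\cdot|A_j)$ is built from $\Bb(\cdot,A_j)$ as in Theorem~\ref{thm_weak}, and the latter processes are jointly Gaussian and centered, with
$$\Eb\big[\Bb(\bu,A_j)\Bb(\bv,A_l)\big]=\Pb\big(\U_1^{A_j}\leq\bu,\ \U_1^{A_l}\leq\bv,\ \Z_1\in A_j\cap A_l\big)-D(\bu,A_j)D(\bv,A_l).$$
The same holds with $\hat\Cb_n$ in place of $\bar\Cb_n$.
\end{thm}

\begin{proof}
Apply Donsker's theorem to the vectors $(\Y_i^{A_1},\ldots,\Y_i^{A_m})\in\Rb^{mp}$. Their empirical distribution function equals $D_n(\bu,A_j)$ at the point whose $j$-th block is $\bu$ and whose other coordinates are $2$. So the processes $\Db_n(\cdot,A_j)$ converge jointly, with the stated covariance. By~(\ref{expansion}), $\vec\Cb_n(\cdot|\Ac)$ is a bounded linear image of them, up to a uniform $o_P(1)$ term.
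\end{proof}

\section{Conclusion}

The linear approximation of empirical copula processes, conditional or not, follows from one pathwise inequality and from asymptotic equicontinuity. The independence of the observations serves only to obtain~(\ref{donsker}) and to exclude ties. Therefore, the same proof gives Theorem~\ref{thm_linear} for any identically distributed sequence such that, almost surely, there are no ties among the $U_{i,k}$, $i\in I$, and such that $\Db_n$ converges weakly to a process with continuous paths. Dependent data were left aside in~\cite{DF}; for $A=\Rb^q$, they are treated in~\cite{BV}.

\appendix

\section{Proof of Theorem~\ref{thm_linear}}
\label{sec_proof}

Let $\omega(f,\delta):=\sup\{|f(\bu)-f(\bv)|:\max_k|u_k-v_k|\leq\delta\}$ and $\delta_n:=(1+\sqrt n\,\|\beta_n\|)/\max(n_A,1)$. We show that, almost surely,
\begin{equation}
\|\hat p_A\,\Cb_n-L\beta_n\|\ \leq\ (p+1)\,\omega(\beta_n,\delta_n)+\sum_{k=1}^p\omega(T_k\beta_n,\delta_n)+\frac{p}{\sqrt n},
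\label{bound}
\end{equation}
and then that the right-hand side is $o_P(1)$.

\subsection{Proof of the inequality~(\ref{bound})}

If $n_A=0$, the left-hand side is zero, so assume $n_A\geq1$. Almost surely, for every $k$, the numbers $U_{i,k}$, $i\in I$, are positive and distinct. As $F_k(\cdot|A)$ is nondecreasing, they then have the same ranks as the $X_{i,k}$, $i\in I$.

\mds

Fix $\bu\in[0,1]^p$. Set $r_k:=\lfloor n_Au_k\rfloor$ in the case of $\hat C_n$, and $r_k:=\lceil n_Au_k\rceil$ in the case of $\bar C_n$. In both cases, the empirical copula at $\bu$ is the proportion of indices $i\in I$ such that $X_{i,k}$ has rank at most $r_k$ for every $k$. Let $v_k$ be the $r_k$-th smallest of the $U_{i,k}$, $i\in I$, with $v_k:=0$ if $r_k=0$. This proportion is then $D_n(\bv)/\hat p_A$, and so
\begin{equation}
\hat p_A\,\Cb_n(\bu)=\beta_n(\bv)+\sqrt n\,\hat p_A\big\{C(\bv)-C(\bu)\big\}.
\label{split}
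\end{equation}
Exactly $r_k$ of the $U_{i,k}$, $i\in I$, are at most $v_k$. This means $\sqrt n\,\beta_{n,k}(v_k)=r_k-n_Av_k$, that is,
\begin{equation}
\sqrt n\,\hat p_A\,(v_k-u_k)=e_k-\beta_{n,k}(v_k),\qquad e_k:=\frac{r_k-n_Au_k}{\sqrt n}.
\label{count}
\end{equation}
Since $|e_k|\leq n^{-1/2}$, we get $|v_k-u_k|\leq\delta_n$ for every $k$.

\mds

Go from $\bu$ to $\bv$ by changing one coordinate at a time. As a function of any single coordinate, $C$ is continuous on $[0,1]$ and differentiable on $(0,1)$, wherever the other coordinates lie in $[0,1]$. The mean value theorem thus gives points $\bw^1,\ldots,\bw^p$, in the closed box with opposite corners $\bu$ and $\bv$, such that
$$C(\bv)-C(\bu)=\sum_{k=1}^p\partial_kC(\bw^k)\,(v_k-u_k).$$
Insert this and~(\ref{count}) into~(\ref{split}). Adding and subtracting $T_k\beta_n(\bw^k)=\partial_kC(\bw^k)\,\beta_{n,k}(w^k_k)$, we obtain
\begin{equation}
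\begin{split}
\hat p_A\,\Cb_n(\bu)-L\beta_n(\bu)={}&\big[\beta_n(\bv)-\beta_n(\bu)\big]+\sum_{k=1}^p\big[T_k\beta_n(\bu)-T_k\beta_n(\bw^k)\big]\\
&+\sum_{k=1}^p\partial_kC(\bw^k)\Big(\big[\beta_{n,k}(w^k_k)-\beta_{n,k}(v_k)\big]+e_k\Big).
\end{split}
\label{identity}
\end{equation}
Each square bracket is an increment of $\beta_n$ or of $T_k\beta_n$ between two points whose coordinates differ by at most $\delta_n$. Since $0\leq\partial_kC\leq1$, this proves~(\ref{bound}).

\subsection{Convergence of the upper bound}

By~(\ref{def_beta}), $\beta_n\weakly\beta$, and hence $T_k\beta_n\weakly T_k\beta$. The paths of $\beta$ are continuous, and $\beta_k(0)=\beta_k(1)=0$ a.s., as this holds for every $\beta_{n,k}$. The paths of $T_k\beta$ are then continuous on the whole cube: at the points of $V_k$ by Condition~\ref{cond_smooth}, and at the other points because $|T_k\beta(\bu)|\leq|\beta_k(u_k)|$. Moreover, $\delta_n=O_P(n^{-1/2})$, because $\|\beta_n\|=O_P(1)$ and $n_A/n$ tends to $p_A>0$ in probability.

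\mds

It remains to recall asymptotic equicontinuity: if $\xi_n\weakly\xi$ in $\ell^\infty([0,1]^p)$ and $\xi$ has continuous paths, then $\omega(\xi_n,\delta_n)=o_P(1)$. Indeed, $(\xi_n,\delta_n)\weakly(\xi,0)$ by Slutsky's lemma. The inequality $\omega(g,\delta)\leq2\|g-f\|+\omega(f,\delta)$ shows that $\omega$ is continuous, with value zero, at $(f,0)$ for every continuous $f$. So the continuous mapping theorem applies.

\mds

Taking $\xi_n=\beta_n$ and $\xi_n=T_k\beta_n$, we see that the right-hand side of~(\ref{bound}) is $o_P(1)$. \hfill$\Box$

\end{document}
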